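# Interior-Point Methods for Convex Programs and Monotone Inequalities with a Nonsmooth Part

Claude

*Autonomous unpublished manuscript*

## Abstract

The method of centers solves a convex program with $m$ constraints in $O(\sqrt{\alpha m})$ Newton steps per digit, provided that every constraint has an $\alpha$-self-concordant logarithmic barrier. We show that this square-root law survives, up to logarithms, when the problem also has a part that satisfies no smoothness condition. This part may be any monotone map of $k$ known linear forms in the variables. It need not be continuous, nor a subgradient map.

For a bounded domain, given a nearly central point and a bound on the data, a randomized method needs $O(\sqrt{\alpha m+k}\,\log^{5/2}(\alpha m+k))$ iterations per digit, whatever the number of variables. An iteration uses one gradient and Hessian of the barrier, and logarithmically many batches of polynomially many simultaneous evaluations of the map. The polynomial has large degree, so the gain is in the number of sequential evaluations. The exponent of $k$ is optimal.

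Key words: convex program, monotone variational inequality, self-concordance, ellipsoidal approximation, parallel complexity

## INTRODUCTION

Jarre [9] and Nesterov and Nemirovskii [16] proved that path following gains a digit in $O(\sqrt{\alpha m})$ iterations if the barriers of all constraints, and of the objective, are self-concordant. Later work lowered the count by changing the barrier. The universal barrier [16] has parameter of the order of the dimension, but is defined by an integral over the whole polar body. Explicit improved barriers are known for linear [11], quadratic [2] and semidefinite [18] constraints.

These results do not cover a constraint that is merely convex and is known only through evaluations. The theory for monotone maps in [16] again requires a smoothness condition. Proximal path following [19] admits a general monotone term, but assumes that its proximal subproblems can be solved. With evaluations alone one falls back on cutting planes [14], whose number of sequential steps is at least linear in the dimension $k$ of the nonsmooth part.

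Nemirovski [13] asked what is gained by making polynomially many evaluations at once. For minimizing a Lipschitz function on the unit ball, random smoothing [6] led to about $k^{1/3}\epsilon^{-2/3}$ rounds [4, 7]. This is no better than cutting planes once $\epsilon\le 1/k$, and it makes no use of a barrier.

Here the two kinds of data are handled by one method, whose iteration count is about $\sqrt{\alpha m+k}\,\log(1/\epsilon)$. The bound has two features.

* The parameters **add**. Each nonsmooth direction costs as much as one more self-concordant constraint, however many nonsmooth constraints act on these directions. The other variables cost nothing.
* The nonsmooth part needs **no potential**. The bound therefore also holds for convex–concave saddle problems and monotone variational inequalities.

We know of no published bound of this order for either class. The method follows a path of Gaussian distributions. A step along the path may be much longer than the range that one batch of samples can explore. We show that its end point can nevertheless be found by repeated doubling.

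Several tools are borrowed. Exploring a ball with one Gaussian batch is from [4]. Stability of smoothed Hessians under shifts is in [7], and adaptive covariances are familiar from variational optimization [10]. We also use proximal steps [17], control of centrality by a soft maximum [5, 11], and the homogenization of monotone maps of Andersen and Ye [1]. Proofs of the lemmas are collected in the Appendix.

# 1. PROBLEM AND CONDITIONS

Let $P=\{x\in\mathbb R^n\mid f_i(x)\le0,\ 1\le i\le m\}$ be compact with nonempty interior $P^\circ$, where the $f_i$ are convex. Let $c\in\mathbb R^n$, and let $B$ be a given $k\times n$ matrix of rank $k\ge1$. The convex program of interest is

$$\lambda^*=\min\{c^Tx+\psi_0(Bx)\mid x\in P,\ \psi(Bx)\le0\},\tag{1.1}$$

where $\psi_0,\psi:\mathbb R^k\to\mathbb R$ are arbitrary convex functions. In particular, $\psi$ may be the maximum of any number of constraints.

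We solve a more general problem. Given a map $F:\mathbb R^k\to\mathbb R^k$, find $x\in P^\circ$ with

$$\langle c+B^TF(By),\,x-y\rangle\le\epsilon\qquad\text{for all }y\in P.\tag{1.2}$$

Section 2.7 reduces (1.1) to (1.2).

## 1.1. Conditions on the $f_i$

As in [9], the functions $-\ln(-f_i)$ are $\alpha$-self-concordant with $\alpha\ge1$, and their sum tends to infinity at the boundary of $P$. Then $\varphi=-\alpha\sum_i\ln(-f_i)$ is a self-concordant barrier with parameter $\nu=\alpha m$. Any other barrier for $P$ with parameter $\nu$ serves equally well.

Put $H=\nabla^2\varphi(x)$, and let $\|\cdot\|_x$ and $\|\cdot\|_x^*$ be the norms given by $H$ and $H^{-1}$. We use three standard facts [15, Chapter 4].

* **(B1)** $\|\nabla\varphi(x)\|_x^*\le\sqrt\nu$.
* **(B2)** If $t=\|d\|_x<1$, then $x+d\in P^\circ$ and $\|\nabla\varphi(x+d)-\nabla\varphi(x)-Hd\|^*_{x+d}\le t^2/(1-t)^2$.
* **(B3)** If $\mu>0$ and $\|\nabla\varphi(x)+w/\mu\|_x^*\le\frac14$, then $\langle w,x-y\rangle\le2\nu\mu$ for all $y\in P$.

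## 1.2. Conditions on $F$

The map $F$ is monotone: $\langle F(u)-F(u'),u-u'\rangle\ge0$ for all $u,u'\in\mathbb R^k$. It is available only through evaluations. A *batch* is a set of evaluations whose points are all chosen before any of its answers is known.

## 1.3. Further Assumptions and the Result

We assume that $B$ is scaled so that $BP$ has diameter at most $1$. A number $L$ is known such that $c^Tx$ varies by at most $L$ on $P$, and $\|F(u)\|\le L$ whenever $\operatorname{dist}(u,BP)\le1$. A point $x\in P^\circ$ with $\|\nabla\varphi(x)\|_x^*\le\frac14$ is given. We work in real arithmetic, with Gaussian random numbers and symmetric eigendecompositions available.

**Theorem.** *Under the assumptions of this section, let $0<\epsilon\le L$ and $0<\delta\le\frac12$. With probability at least $1-\delta$, the algorithm of Section 2.5 finds a solution of (1.2) in*

$$O\!\left(\sqrt{\nu+k}\;\log^{5/2}(\nu+k)\;\log\frac{(\nu+k)L}{\epsilon}\right)$$

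*iterations. An iteration evaluates $\nabla\varphi$ and $\nabla^2\varphi$ at one point of $P^\circ$. It uses $O(\log(\nu+k))$ batches, each of at most $(\nu+k)^{O(1)}\log(\delta^{-1}\log(4L/\epsilon))$ evaluations of $F$. Its remaining work is polynomial in $n$ and the batch size.*

For $F=0$ and $k=1$ this is the bound of [9], up to the logarithmic factor.

# 2. PROPERTIES AND A SHORT-STEP METHOD

Put $N=\max\{\nu+k,N_0\}$ and $\ell=\ln N$. The letter $C$ denotes absolute constants that may change from line to line. The absolute constant $N_0$ is chosen last, so inequalities that hold for all large $N$ are used without comment.

We write $\|\cdot\|$ for Euclidean and spectral norms, and $\|\cdot\|_p$ for Schatten norms. Thus $\|\cdot\|_2$ is the Frobenius norm. Throughout, $\xi$ is a standard Gaussian vector in $\mathbb R^k$.

## 2.1. Gaussian Averages

Call a monotone map $\Phi:\mathbb R^k\to\mathbb R^k$ *tame* if $\|\Phi(y)\|\le N^{45}(1+\|y\|)$ for all $y$. Define

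$$g=\mathbb E\,\Phi(\xi),\qquad J=\mathbb E\,\Phi(\xi)\xi^T,\qquad A=\operatorname{sym}J=\tfrac12(J+J^T).$$

More generally, let $z=(h,D)$ with $h\in\mathbb R^k$ and $D$ symmetric, $\|D\|\le\frac1{10}$. Put $|z|^2=\|h\|^2+\|D\|_2^2$, $M=(I+2D)^{1/2}$, and

$$g(z)=\mathbb E\,\Phi(h+M\xi),\qquad S(z)=\operatorname{sym}\mathbb E\,\Phi(h+M\xi)\xi^TM^{-1},\qquad G(z)=(g(z),S(z)).$$

For smooth $\Phi$, $S(z)$ is the mean of $\operatorname{sym}\nabla\Phi\succeq0$ under the Gaussian with mean $h$ and covariance $I+2D$. We also write $A(z)=MS(z)M$.

**Lemma 1.** *There are $r_0=c_0/\ell$ and $\omega=C_0\ell^{3/2}$, with absolute constants $c_0,C_0>0$, such that the following holds for tame $\Phi$.*

*(a) With $V=M-I$,*
$$\langle G(z)-G(0),z\rangle\ge-\tfrac12\langle S(z)+S(0),V^2\rangle.\tag{2.1}$$
*If $S(z),S(z')\preceq4I$, then*
$$\langle G(z)-G(z'),z-z'\rangle\ge-C\|D-D'\|_2^2.\tag{2.2}$$

*(b) Let $\|\bar h\|\le N$, $\|\bar D\|\le\frac1{20}$ and $\frac12I\preceq S(\bar z)\preceq2I$. On the ball $|z-\bar z|\le r_0$, the map $G$ is $N^C$-Lipschitz, $\frac14I\preceq S(z)\preceq4I$, and*
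$$\langle G(z)-G(z'),z-z'\rangle\ge\tfrac18\|h-h'\|^2-\tfrac{\omega}{10}\|D-D'\|_{4/3}^2.\tag{2.3}$$

**Proof:** See Appendix. ∎

Lemma 1 plays for $F$ the role that self-concordance plays for the $f_i$. Let $q$ be an even integer in $[\ell,\ell+2]$, and fix

$$\kappa=\frac{10^{-5}}{q\omega},\qquad\beta=10^{-4}\kappa,\qquad\theta=\frac\beta{\sqrt N}.$$

Thus $\kappa$ has order $\ell^{-5/2}$, and $\kappa/r_0\to0$ as $N\to\infty$.

## 2.2. Ellipsoidal Approximations

**Lemma 2.** *Let $\Phi$ be tame, with $\|g\|\le1/N$, $\|A-I\|\le\frac14$ and $\|J\|\le2$. Let $y,v\in\mathbb R^k$ satisfy $\langle\Phi(\xi)-v,\xi-y\rangle\ge-e(\xi)$ for all $\xi$, where $e\ge0$, $\mathbb Ee\le\bar e$ and $\|e\|_{L^2}\le N^{50}\bar e$. Then*
$$\|y\|+\|v\|\le\ell\,(\langle v,y\rangle+3N+2\bar e).$$

**Proof:** See Appendix. ∎

The method runs in stages, and each stage hands an inequality of this type to the next.

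**Definition (frame).** A *frame* consists of $x_0\in P^\circ$, $p_0\in\mathbb R^k$, $\mu_0>0$, an invertible matrix $E_0$ and a skew-symmetric matrix $W_0$, such that

$$\|\nabla\varphi(x_0)+(c+B^Tp_0)/\mu_0\|^*_{x_0}\le\beta,\tag{2.4}$$

and the monotone map $\Theta(y)=\mu_0^{-1}E_0^T(F(Bx_0+E_0y)-p_0)-W_0y$ satisfies

$$\|y\|+\|\Theta(y)\|\le N\sigma_0(y)\quad\text{for all }y,\qquad\text{where }\sigma_0(y)=\langle\Theta(y),y\rangle+N^2.\tag{2.5}$$

By (B3) and $\sigma_0\ge0$, the point $x_0$ of a frame satisfies, for all $y\in P$,

$$\langle c+B^TF(By),x_0-y\rangle\le(2\nu+N^2)\mu_0\le2N^2\mu_0.\tag{2.6}$$

During a stage we *normalize* its frame. We translate $x_0$ to $0$ and replace $B$, $c$, $F$ by $E_0^{-1}B$, $(c+B^Tp_0)/\mu_0$, $\Theta+W_0$. Then $p_0=0$, $\mu_0=1$ and $E_0=I$. A frame with parameter $\mu$ for the normalized problem is, after undoing the substitution, a frame with parameter $\mu\mu_0$ for the original problem.

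The map $\Theta$ may be enormous on a set that sampling rarely hits. It is therefore replaced by a truncation. Put $\Lambda=N^{10}$ and $K=N^{16}$.

**Lemma 3.** *Given a frame, there is a monotone $T:\mathbb R^k\to\mathbb R^k$ with the following properties, where $\sigma(u)=\langle T(u),u\rangle+N^2$.*

*(a) $\|T(u)\|\le2K(1+\|u\|)$ and $\|T(u)-Ku\|\le4N^{12}(1+\|u\|)+K\Lambda$.*

*(b) $\sigma(u)\ge0$ and $\|u\|^2\le4\Lambda^2+\sigma(u)$.*

*(c) $\langle T(u)-\Theta(y),u-y\rangle\ge-N^{-9}\sigma(u)\sigma_0(y)$ for all $u,y$.*

*(d) Fix $b>0$. Let $X$ be Gaussian, with mean, covariance and inverse covariance of norm at most $N^b$. From $N^{O_b(1)}$ simultaneous evaluations of $F$ one can compute an approximation of $T(X)$ with $L^2$ error at most $N^{-b}$.*

**Proof:** See Appendix. ∎

## 2.3. Centers and Bounded Condition Numbers

Fix a normalized frame. A *state* is a tuple $(x,p,\mu,E)$ with $x\in P^\circ$, $p\in\mathbb R^k$, $\mu>0$ and $E$ invertible. To a state we attach

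$$r=\nabla\varphi(x)+\mu^{-1}\big(c+B^T(p+W_0Bx)\big),\qquad\Phi(y)=\mu^{-1}E^T\big(T(Bx+Ey)-p\big).$$

The state is *centered* if

$$\|r\|_x^*\le\beta,\qquad\|g\|\le N^{-2},\qquad\|A-I\|_q\le\tfrac14.\tag{2.7}$$

The first condition alone gives, by adding (B3) at $x$ and at $0$,

$$\langle p,Bx\rangle\le2\nu(1+\mu).\tag{2.8}$$

A centered state is *regular* if in addition

* $\frac1{2N}\le\mu\le2N^{44}$;
* $\|Bx\|,\|E\|,\|E^{-1}\|\le N^{39}$;
* $\|\Phi(y)\|\le N^{39}(1+\|y\|)$ for all $y$.

**Lemma 4.** *A centered state with $\|g\|\le N^{-50}$ and $\frac1{2N}\le\mu\le2N^{44}$ is regular. If moreover $\mu\le1$, then $\mathbb E\,\sigma(Bx+E\xi)\le2N^2$.*

**Proof:** See Appendix. ∎

## 2.4. The Newton Step

An iteration starts from a regular state. It first computes a symmetric estimate $\hat A$ with $\|\hat A-A\|_2\le N^{-2}$ and sets

$$U=(\hat A-I)^{q-1}\big/\|(\hat A-I)^{q-1}\|_2.$$

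If $\hat A=I$, any symmetric $U$ with $\|U\|_2=1$ is taken.

Next $\mu$ is replaced by $\mu/(1+\theta)$. For the rest of the iteration, $r$, $\Phi$, $G$ and $A(z)$ refer to the new $\mu$, while $A$ keeps its old value. By (B1),

$$\|r\|_x^*\le3\beta,\qquad\|g(0)\|\le2N^{-2},\qquad S(0)=(1+\theta)A.$$

Put

$$\tilde B=E^{-1}B,\qquad R=(\tilde BH^{-1}\tilde B^T)^{-1},\qquad h_0=-\tilde BH^{-1}r,\qquad W=E^TW_0E/\mu.$$

With $\|h\|_R^2=h^TRh$ we have $\|h_0\|_R\le3\beta$. Let $j$ be the gradient of $\frac12\|\cdot\|_{4/3}^2$ on the symmetric matrices. For a step length $s\ge0$ consider the equations

$$\begin{aligned}g(z)+Wh+R(h-h_0)&=0,\\S(z)-S(0)+\omega\,j(D+sU)&=0.\end{aligned}\tag{2.9}$$

The first is Newton's equation with only the barrier linearized. The second is a proximal step for the covariance in the direction $-U$. A point $z$ defines the next state by

$$\begin{aligned}x^+&=x+d,\qquad d=H^{-1}\big(\tilde B^TR(h-h_0)-r\big),\\p^+&=p-\mu E^{-T}\big(Wh+R(h-h_0)\big),\qquad E^+=EM.\end{aligned}\tag{2.10}$$

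The *size* of $z$ is $\mathcal N=\max\{\mathcal E,\gamma\}$, where

$$\mathcal E=\|h\|_R^2+\|D\|_2^2+\omega\|D+sU\|_{4/3}^2,\qquad\gamma=-s\langle A(z)-S(0),U\rangle.$$

A solution of (2.9) is *short* if $\mathcal N\le\kappa^2$. Shortness does not require $\|h\|$ to be small.

**Lemma 5.**

*(a) There is a number $\zeta=N^{-C}$, independent of the state, with the following property. For some $i^*\le N^C$ there are short solutions $z_i$ for $s=i\zeta$, $1\le i\le i^*$, such that $|z_1|\le\kappa$ and $z_{i^*}$ has size at least $0.9\kappa^2$.*

*(b) If $z,z'$ are short solutions for $s,s'$ with $0<s<s'\le2s$, then $|z'-(s'/s)z|\le C\kappa$.*

*(c) A short solution of size at least $\kappa^2/2$ satisfies*
$$\langle A(z)-S(0),U\rangle\le-\kappa/40,\qquad\|A(z)-S(0)\|_4\le(\sqrt\omega+3)\kappa.$$

**Proof:** See Appendix. ∎

Part (b) leads to a *doubling search*. Compute $z_1$ from the guess $0$. Once $z_a$ is known for a power of two $a$, compute the $z_i$ with $a<i\le2a$ from the guesses $(i/a)z_a$, drawing all their samples in one batch. Stop at the first $i$ whose computed size is at least $\frac34\kappa^2$, and apply (2.10).

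**Lemma 6.** *Let $0<\delta'\le\frac12$. From a regular state, the iteration can be carried out with $O(\ell)$ batches of size $N^C\log(1/\delta')$ and polynomial further work. With probability at least $1-\delta'$, the new state satisfies $x^+\in P^\circ$ and*
$$\|r^+\|^*_{x^+}\le\beta,\qquad\|g^+\|\le N^{-50},\qquad\|A^+-I\|_q\le\max\{\tfrac18,\ \|A-I\|_q+N^{-2}\}.$$

**Proof:** See Appendix. ∎

## 2.5. Short-Step Algorithm

1. Apply Newton's method to $\varphi$ until $\|\nabla\varphi(x_0)\|^*_{x_0}\le\beta/2$. Put $\mu_0=NL$, $p_0=0$, $E_0=I$, $W_0=0$. For $\|u-Bx_0\|>1$, add $\mu_0(u-Bx_0)/\|u-Bx_0\|$ to $F(u)$.
2. If $2N^2\mu_0\le\epsilon$, return $x_0$. Otherwise normalize the frame and put $x=0$, $\mu=1$.
3. Until $\mu\ge N^{44}$, multiply $\mu$ by $1+\theta$ and take one Newton step for
$$\nabla\varphi(x)+\mu^{-1}\big(c+B^T(KI+W_0)Bx\big)=0.$$
Then put $p=KBx$ and $E=\sqrt{\mu/K}\,I$.
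4. Until $\mu\le1/N$, perform the iteration of Section 2.4.
5. From one batch compute a skew-symmetric $\hat W$ with $\|J-A-\hat W\|\le\frac12$. Take
$$\big(x,\ p+W_0Bx,\ \mu,\ E,\ E^TW_0E/\mu+\hat W\big)$$
as the new frame, undo the normalization, and go to 2.

The change of $F$ in Step 1 preserves monotonicity and does not affect its values on $BP$.

## 2.6. Convergence Analysis

**Lemma 7.** *(a) Step 1 produces a frame. (b) Given a frame, Step 3 produces a regular state with $\|A-I\|_q\le\frac18$. (c) From a regular state with $\|g\|\le N^{-50}$ and $\mu\le1/N$, Step 5 produces a frame.*

**Proof:** See Appendix. ∎

**Proof of the Theorem.** Steps 3 and 4 take $O(\ell/\theta)=O(\sqrt N\ell^{7/2})$ iterations, which is fewer than $N$. Suppose that all random estimates succeed. By Lemmas 6 and 7(b), throughout Step 4

$$\|A-I\|_q\le\tfrac18+N\cdot N^{-2}<\tfrac14.$$

Each new state is therefore centered, and it is regular by Lemma 4. Lemma 7(c) gives a new frame, with $\mu_0$ smaller by a factor of at least $N$.

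The algorithm thus stops after $O(1+\log(L/\epsilon)/\ell)$ stages, and its output solves (1.2) by (2.6). Step 1 takes $O(\ell)$ Newton steps. Since $N=O(\nu+k)$, this is the stated count. Finally, take $\delta'$ to be $\delta$ divided by the total number of iterations and stages, and apply the union bound. ∎

## 2.7. Applications

**Corollary 1 (convex programs).** *In (1.1), let $P$, $B$, $c$ be as in Section 1. Suppose that values and subgradients of $\psi_0,\psi$ can be evaluated, and that these subgradients have norm at most $L$ within distance $1$ of $BP$. Let $\eta\in(0,L]$ be known such that $\psi(Bx)\le-\eta$ for some $x\in P$. Then, with probability at least $1-\delta$, a point $x\in P^\circ$ with*
$$c^Tx+\psi_0(Bx)\le\lambda^*+\epsilon,\qquad\psi(Bx)\le\epsilon$$
*is found within the bounds of the Theorem, with $L/\epsilon$ replaced by $L^2/(\eta\epsilon)$.*

**Proof:** The objective varies by at most $2L$ on $P$, so the constraint $\psi$ has a Lagrange multiplier at most $2L/\eta$. Put $\Psi=\psi_0+(1+2L/\eta)\psi_+$ and $f(x)=c^Tx+\Psi(Bx)$. Then $\min_Pf=\lambda^*$, and $f(x)\ge\lambda^*+\psi_+(Bx)$ on $P$. It suffices to minimize $f$ to within $\epsilon$.

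Apply the Theorem to a subgradient map $F$ of $\Psi$, with bound $L'=4L^2/\eta$ and accuracy $\epsilon'=\epsilon^2/(8L')$. Let $x^*$ minimize $f$, and put $y=x+t(x^*-x)$ with $t=\epsilon/(4L')$. By (1.2) and the subgradient inequality at $y$, we have $f(y)-\lambda^*\le\epsilon'/t$. Also $f(x)\le f(y)+2tL'$. Together these give $f(x)\le\lambda^*+\epsilon$. ∎

**Corollary 2 (saddle problems).** *Let $P=P_1\times P_2$, let $\Psi$ be finite and convex–concave on $\mathbb R^{k_1}\times\mathbb R^{k_2}$, and consider*
$$\min_{x_1\in P_1}\max_{x_2\in P_2}\ c_1^Tx_1-c_2^Tx_2+\Psi(B_1x_1,B_2x_2).$$
*Suppose that the assumptions of Section 1 hold for $c=(c_1,c_2)$, $B=\operatorname{diag}(B_1,B_2)$ and a selection $F$ of $(\partial_1\Psi,-\partial_2\Psi)$. Then a pair with duality gap at most $\epsilon$ is found within the bounds of the Theorem, with $k=k_1+k_2$.*

**Proof:** The map $F$ is monotone. Apply the second paragraph of the previous proof to each block, with the other block fixed, with $L'=L$, and with $\epsilon/2$ in place of $\epsilon$. ∎

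## 2.8. Concluding Remarks

### 2.8.1. Sharpness

Theorem 1 of [4] gives a random $O(1)$-Lipschitz convex function $f$ on the unit ball of $\mathbb R^k$ with the following property. A method that makes polynomially many first-order queries per round in that ball needs $\Omega(\sqrt{k/\log^3k})$ rounds to reach an accuracy of order $k^{-1/4}$.

Queries outside the ball do not help. Normalize $f(0)=0$ and put $t=\max\{1,\|u\|\}$. For large $C$, the function $tf(u/t)+C(t-1)$ is a convex Lipschitz extension of $f$, and one query at $u/t$ evaluates it. Hence the exponent of $k$ in the number of batches cannot be lowered, already for $\nu=1$.

### 2.8.2. Limitations

The Theorem counts sequential evaluations. It does not lower the total arithmetic work of cutting-plane methods, and the exponents above were chosen to keep the proofs short. The matrix $B$ must be known, although $B=I$, suitably scaled, is always admissible. For a problem that is entirely self-concordant, nothing is gained over [9] unless $\alpha m$ exceeds $n$.

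# 3. APPENDIX

## 3.1. Some Useful Lemmas

A monotone map defined on all of $\mathbb R^k$ is locally bounded and almost everywhere continuous. The averages of Section 2.1 and their derivatives are integrals of $\Phi$ against polynomials times Gaussian densities. When estimating them we may therefore assume that $\Phi$ is smooth: convolve it with a narrow Gaussian and pass to the limit.

**Moments of nonnegative functions.** Let $b(\xi)\ge0$, $\mathbb Eb\le\Gamma$ and $\|b\|_{L^2}\le N^a\Gamma$. For a polynomial $w$ of degree $i\le2$,

$$|\mathbb E\,bw|\le e^{2a}\ell^{i/2}\,\Gamma\,\|w\|_{L^2}.\tag{3.1}$$

This is the usual level inequality. Hölder's inequality bounds the left side by $\|b\|_{L^1}^{1-2/\ell}\|b\|_{L^2}^{2/\ell}\|w\|_{L^\ell}$. Gaussian hypercontractivity [8, Chapter 5] gives $\|w\|_{L^\ell}\le(\ell-1)^{i/2}\|w\|_{L^2}$.

**Partial traces.** Let $\Phi$ be monotone, with $\|\Phi(y)\|\le N^{50}(1+\|y\|)$ and $A\preceq5I$. Let $\Pi$ be an orthogonal projection of rank $i\ge1$, and put $f=\operatorname{tr}(\Pi\nabla\Phi)\ge0$. Then

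$$\|\mathbb E\nabla f(\xi)\|\le C\sqrt\ell\,i,\qquad\|\mathbb E\nabla^2f(\xi)\|_2\le C\ell\,i.\tag{3.2}$$

**Proof:** With an independent copy $\xi'$ of $\xi$, put

$$b(\xi)=\mathbb E_{\xi'}f\Big(\frac{\xi+\xi'}{\sqrt2}\Big)=\sqrt2\,\mathbb E_{\xi'}\Big\langle\Phi\Big(\frac{\xi+\xi'}{\sqrt2}\Big),\Pi\xi'\Big\rangle.$$

Then $b\ge0$, $\mathbb Eb=\operatorname{tr}(\Pi A)\le5i$ and $\|b\|_{L^2}\le N^{52}$. Integration by parts gives $\mathbb E\,b\xi=2^{-1/2}\mathbb E\nabla f$ and $\mathbb E\,b(\xi\xi^T-I)=\frac12\mathbb E\nabla^2f$. Apply (3.1) to linear forms and to $\xi^TZ\xi-\operatorname{tr}Z$, whose $L^2$ norm is $\sqrt2\|Z\|_2$ for symmetric $Z$. ∎

**The map $j$.** It is continuous, with $\langle j(Z),Z\rangle=\|Z\|_{4/3}^2$ and $\|j(Z)\|_4=\|Z\|_{4/3}$. Ball, Carlen and Lieb [3] proved that $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ for $1<p\le2$. Hence

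$$\langle j(Z)-j(Z'),Z-Z'\rangle\ge\tfrac13\|Z-Z'\|_{4/3}^2\ge\tfrac13\|Z-Z'\|_2^2.\tag{3.3}$$

**Homogenization** (cf. [1]). With $\rho=\langle v,y\rangle$ and $\rho'=\langle v',y'\rangle$, expansion gives

$$\langle tv-t'v',\,ty-t'y'\rangle=tt'\langle v-v',y-y'\rangle+(t-t')(t\rho-t'\rho').\tag{3.4}$$

## 3.2. Proofs from Section 2

### 3.2.1. Proof of Lemma 1

Replacing $\Phi$ by $y\mapsto M'\Phi(h'+M'y)$ moves a point $z'$ to $0$. It sends $z$ to $(M'^{-1}(h-h'),\,M'^{-1}(D-D')M'^{-1})$, and it sends $(g,S)$ to $(M'g,M'SM')$. The pairings in the lemma are unchanged, and norms change by bounded factors. We call this *recentering*.

(a) By monotonicity,

$$0\le\mathbb E\langle\Phi(h+M\xi)-\Phi(\xi),h+V\xi\rangle=\langle g(z)-g(0),h\rangle+\langle S(z),V+V^2\rangle-\langle S(0),V\rangle.$$

Since $D=V+V^2/2$, this is (2.1). The computation is valid whenever $I+2D\succ0$, and $\|V\|_2\le2\|D\|_2$. Recentering at $z'$ gives (2.2).

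(b) The Lipschitz bound follows by differentiating the Gaussian density. For a smooth $f$, the derivative of $\mathbb Ef(h+M\xi)$ in the direction $\dot z=(\dot h,\dot D)$ is

$$\mathbb E\big[\langle\dot h,\nabla f\rangle+\langle\dot D,\nabla^2f\rangle\big].$$

Recenter and apply (3.2) to projections of rank one. This gives $\|\dot S\|\le C\ell|\dot z|$ as long as $S\preceq4I$. For small $c_0$, therefore, $\|S(z)-S(\bar z)\|\le\frac14$ on the ball.

It remains to prove the infinitesimal form of (2.3), which can then be integrated along the segment from $z'$ to $z$. Recenter at the point in question, and consider the positive semidefinite form

$$\mathcal Q(\dot h,\dot D)=\mathbb E\,(\dot h+\dot D\xi)^T\nabla\Phi(\xi)\,(\dot h+\dot D\xi).$$

Put $f=\operatorname{tr}(\dot D\nabla\Phi)$. Gaussian integration by parts gives

$$\mathcal Q(\dot h,\dot D)=\dot h^TA\dot h+\mathbb E\langle\dot D,\nabla^2(\dot h^T\Phi)\rangle+\mathbb E\langle\dot h,\nabla f\rangle+\mathbb E\langle\dot D,\nabla^2f\rangle+\langle A,\dot D^2\rangle.$$

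The first four terms add up to $\langle\dot G,\dot z\rangle$. Consequently

$$\langle\dot G,\dot z\rangle\ge\tfrac12\mathcal Q(\dot h,0)-\mathcal Q(0,\dot D)-C\|\dot D\|_2^2.\tag{3.5}$$

For a projection $\Pi$ of rank $i$, the same expansion and (3.2) give $\mathcal Q(0,\Pi)\le C\ell\,i^{3/2}$.

Now let $\dot D\succeq0$ have eigenvalues $d_1\ge\dots\ge d_k$, and put $d_{k+1}=0$. Then $\dot D=\sum_i(d_i-d_{i+1})\Pi_i$ with projections $\Pi_i$ of rank $i$. As $\sqrt{\mathcal Q}$ is a seminorm,

$$\sqrt{\mathcal Q(0,\dot D)}\le C\sqrt\ell\sum_i(d_i-d_{i+1})\,i^{3/4}\le C\sqrt\ell\sum_id_i\,i^{-1/4}\le C\ell^{3/4}\|\dot D\|_{4/3}.$$

Splitting into positive and negative parts extends this bound to all symmetric $\dot D$. In the coordinates before recentering, $\mathcal Q(\dot h,0)=\dot h^TS(z)\dot h\ge\frac14\|\dot h\|^2$. So (3.5) yields (2.3) for a large $C_0$. ∎

### 3.2.2. Proof of Lemma 2

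Put $b=\langle\Phi(\xi)-v,\xi-y\rangle+e\ge0$ and $\varrho=\|y\|+\|v\|$. Then

$$0\le\mathbb Eb=\operatorname{tr}A-\langle g,y\rangle+\langle v,y\rangle+\mathbb Ee\le\langle v,y\rangle+2N+\bar e+\varrho/N.$$

Let $\Gamma=\langle v,y\rangle+3N+2\bar e+2\varrho/N$. The display gives $\Gamma\ge\mathbb Eb+N+\bar e+\varrho/N$ and $-\langle v,y\rangle\le2\Gamma$. By tameness,

$$\|b\|_{L^2}\le\mathbb Eb+N^C(1+\varrho+\bar e)\le N^{C+2}\,\Gamma.$$

Integration by parts yields

$$\mathbb E\,b\xi=\mathbb E\nabla(\operatorname{div}\Phi)+g-J^Ty-v+\mathbb E\,e\xi.$$

Apply (3.1) to $b$ and to $e$, and (3.2) with $\Pi=I$. This gives $\|v+J^Ty\|\le C\sqrt\ell\,\Gamma$. Hence

$$\tfrac34\|y\|^2\le\langle y,v+J^Ty\rangle-\langle v,y\rangle\le C\sqrt\ell\,\Gamma\|y\|+2\Gamma.$$

Since $\Gamma\ge1$ and $\|J\|\le2$, we obtain $\varrho\le C\sqrt\ell\,\Gamma$. Absorb the term $2\varrho/N$ of $\Gamma$ into the left side, and use $2C\sqrt\ell\le\ell$. ∎

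### 3.2.3. Proof of Lemma 3

Let $\mathcal T(y)$ be the convex hull of $\Theta(y)$ and all limit values of $\Theta$ at $y$. The set-valued map $\mathcal T$ is monotone, and (2.5) holds for each $v\in\mathcal T(y)$ in place of $\Theta(y)$. For such $v$ it follows that

$$\langle v,y\rangle\le\Lambda\ \Rightarrow\ \|v\|\le2N\Lambda,\qquad\qquad\langle v,y\rangle\ge\Lambda\ \Rightarrow\ \|y\|\ge\frac1{2N}.\tag{3.6}$$

For each $u$ we choose $t\ge1$, $y=u/t$ and $v\in\mathcal T(y)$.

* If $\langle\Theta(u),u\rangle\le\Lambda$, take $t=1$ and $v=\Theta(u)$.
* Otherwise $\langle\Theta(y),y\rangle$ crosses $\Lambda$ on the segment from $0$ to $u$. At a crossing point $y$, convexity of $\mathcal T(y)$ gives a $v$ with $\langle v,y\rangle=\Lambda$.

Let $\pi$ be the projection onto the ball of radius $\Lambda$ about $0$, and define

$$\tilde\Theta(u)=tv,\qquad T(u)=\tilde\Theta(u)+K(u-\pi(u)).$$

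In (3.4), $t>t'\ge1$ forces $\rho=\Lambda\ge\rho'$. So $\tilde\Theta$ is monotone, and hence so is $T$.

(a) By (3.6), $t\le\max\{1,2N\|u\|\}$. Thus $\|\tilde\Theta(u)\|\le4N^{12}(1+\|u\|)$, which gives both bounds.

(b) We have $\langle\tilde\Theta(u),u\rangle+N^2\ge\Lambda(t-1)$. Therefore

$$\sigma(u)\ge\Lambda(t-1)+K\|u-\pi(u)\|\,\|u\|\ge\Lambda\big(t-1+K\|u-\pi(u)\|\big).\tag{3.7}$$

In particular $\sigma\ge0$, and $\sigma(u)\ge\|u\|^2$ when $\|u\|\ge2\Lambda$.

(c) For any $y'$, identity (3.4) with $t'=1$ gives

$$\langle\tilde\Theta(u)-\Theta(y'),u-y'\rangle\ge-(t-1)\,\sigma_0(y').$$

By (2.5), $\langle u-\pi(u),u-y'\rangle\ge-N\|u-\pi(u)\|\,\sigma_0(y')$. Combine these two inequalities with (3.7).

(d) Evaluate $\Theta$ at $y_i=iu/Q$ for $0\le i\le Q$, and put $\rho_i=\langle\Theta(y_i),y_i\rangle$. If $\rho_Q\le\Lambda$, then $\tilde\Theta(u)=\Theta(u)$ is known exactly.

Otherwise choose $i$ with $\rho_i\le\Lambda<\rho_{i+1}$, and $a\in[0,1]$ with $(1-a)\rho_i+a\rho_{i+1}=\Lambda$. Return $\hat t\hat v$, where

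$$\hat t=Q/(i+1),\qquad\hat v=(1-a)\Theta(y_i)+a\Theta(y_{i+1}).$$

By (2.5) and (3.6), $\|\hat v\|\le2N\Lambda$ and $\hat t\le2N\|u\|$. Moreover, for the triple $(t',y',v')$ belonging to any point $u'$,

$$|\langle\hat v,y_{i+1}\rangle-\Lambda|\le2N\Lambda\|u\|/Q,\qquad\langle\hat v-v',y_{i+1}-y'\rangle\ge-4N\Lambda\|u\|/Q.$$

Hence (3.4) gives, for $\|u'-u\|\le1$,

$$\langle\hat t\hat v-\tilde\Theta(u'),u-u'\rangle\ge-N^C(1+\|u\|)^3/Q.$$

We finish by averaging, in the spirit of [12]. Take $u'=u\pm\tau e_l$, with $\tau=Q^{-1/2}$ and $e_l$ a coordinate vector. Together with monotonicity this shows

$$|(\hat t\hat v)_l-\tilde\Theta_l(u)|\le\tilde\Theta_l(u+\tau e_l)-\tilde\Theta_l(u-\tau e_l)+N^C(1+\|u\|)^3\tau.$$

For $u=X$ the right side has mean at most $N^{O_b(1)}\tau$, because a Gaussian average of $\tilde\Theta$ is Lipschitz in the mean of the Gaussian. The error also has fourth moment at most $N^{O_b(1)}$. Interpolation between $L^1$ and $L^4$ proves (d), for $Q$ a large fixed power of $N$. ∎

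### 3.2.4. Proof of Lemma 4

Put $u=Bx$, $X=u+E\xi$ and $\chi=1+\|X\|_{L^2}$. Then $\|u\|,\|E\|\le\chi-1$ and $\|T(X)\|_{L^2}\le2K\chi$. For a unit vector $w$,

$$\tfrac34\le w^TAw=\mu^{-1}\mathbb E\big[\langle Ew,T(X)\rangle\,w^T\xi\big]\le2K\chi\|Ew\|/\mu.$$

Thus $\mu\|E^{-1}\|\le3K\chi$. By (2.8),

$$\mathbb E\sigma(X)=N^2+\langle p,u\rangle+\mu\langle g,E^{-1}u\rangle+\mu\operatorname{tr}A\le N^2+2N(1+\mu)+3N^{-34}\chi^2.$$

Lemma 3(b) gives $\chi^2\le2+8\Lambda^2+2\mathbb E\sigma(X)$. Together these inequalities yield $\chi^2\le N^{21}(1+\mu)$. The bounds on $u$, $E$, $E^{-1}$ and $\mathbb E\sigma(X)$ follow. Finally,

$$\|\Phi(y)\|\le\|g\|+\mu^{-1}\|E\|\,\|T(u+Ey)-\mathbb ET(X)\|\le1+4K\chi^2\mu^{-1}(1+\|y\|),$$

which is at most $N^{39}(1+\|y\|)$. ∎

### 3.2.5. Proof of Lemma 5

*Bounds for short solutions.* Let $z$ be a short solution. From (2.9) and $sU=(D+sU)-D$,

$$s\le2\kappa,\qquad\|S(z)-S(0)\|_4\le\sqrt\omega\,\kappa,\qquad\tfrac23I\preceq S(z),S(0)\preceq\tfrac43I.\tag{3.8}$$

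It follows that $\|A(z)-S(z)\|_2\le3\|D\|_2$. The first equation of (2.9) gives

$$\langle g(z),h\rangle\le-\|h\|_R^2+3\beta\|h\|_R\le-\tfrac12\|h\|_R^2+\tfrac92\beta^2.\tag{3.9}$$

We claim that $\|h\|\le N$. Suppose that $\|h\|\ge2$, and put $w=(r_0h/\|h\|,0)$. Lemma 1(b) at $0$ gives $S(w)\preceq4I$ and $\langle g(w),h\rangle\ge r_0\|h\|/10$. Inequality (2.2) for $z$ and $w$ gives $\langle g(z)-g(w),h\rangle\ge-C\sqrt k\,\kappa$. With (3.9) we obtain $\|h\|\le C\ell\sqrt k\,\kappa\le N$.

Thus Lemma 1(b) applies around every short solution. Also, as $|\langle g(0),h\rangle|\le2/N$,

$$\langle g(z)-g(0),h\rangle\le-\tfrac12\|h\|_R^2+5\beta^2.\tag{3.10}$$

(a) Let $\mathcal F_s(z)$ be the left side of (2.9). On the ball of radius $r_0$ about $0$ or about a short solution, (2.3) and (3.3) give

$$\langle\mathcal F_s(z)-\mathcal F_s(z'),z-z'\rangle\ge\tfrac18\|h-h'\|^2+\|h-h'\|_R^2+\tfrac\omega5\|D-D'\|_{4/3}^2.\tag{3.11}$$

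Since $\mathcal F_0(0)=(g(0)-Rh_0,0)$, on the ball about $0$ we have

$$\langle\mathcal F_0(z),z\rangle\ge\tfrac1{16}\|h\|^2+\tfrac12\|h\|_R^2+\tfrac\omega5\|D\|_{4/3}^2-5\beta^2.$$

This is positive on the boundary. By Brouwer's theorem, $\mathcal F_0$ has a zero $z_0$ in the ball. The same inequality gives $|z_0|\le10\beta$ and size at most $100\beta^2$.

Now let $z$ be a short solution for $s$, and put $\tilde z=z-(0,\zeta U)$. The argument of $j$ is the same in $\mathcal F_{s+\zeta}(\tilde z)$ as in $\mathcal F_s(z)$, so $|\mathcal F_{s+\zeta}(\tilde z)|\le N^C\zeta$. By (3.11) and the same boundary argument, there is a solution $z'$ for $s+\zeta$ with

$$|z'-z|+\|h'-h\|_R\le N^C\zeta.$$

Choose $\zeta$ as a fixed negative power of $N$, so small that $|z'-z|\le\beta$ and the two sizes differ by at most $\kappa^2/10$. Starting from $z_0$, continue while the size is below $0.9\kappa^2$. All solutions so obtained are short. The process ends because $s\le2\kappa$.

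(b) Put $\tau=s/s'$, $\bar z=\tau z'$ and $\bar G=\tau G(z')+(1-\tau)G(0)$. By (2.9), $\langle S(z')-S(0),D'+s'U\rangle\le0$. Hence

$$\langle S(z')-S(0),D'\rangle\le-s'\langle S(z')-S(0),U\rangle\le\kappa^2+3s'\|D'\|_2\le7\kappa^2.$$

With (3.10) this gives $\langle G(z')-G(0),z'\rangle\le8\kappa^2$.

Next, $D-\bar D=(D+sU)-\tau(D'+s'U)$, so $\|D-\bar D\|_{4/3}\le2\kappa/\sqrt\omega$. By (3.8), the matrix part of $G(z)-\bar G$ has Schatten $4$-norm at most $2\sqrt\omega\,\kappa$. Its vector part is

$$-(W+R)(h-\bar h)+(1-\tau)(Rh_0-g(0)).$$

Since $\|h-\bar h\|_R\le2\kappa$ and $\|h-\bar h\|\le2N$, we conclude that

$$\langle G(z)-\bar G,z-\bar z\rangle\le5\kappa^2.\tag{3.12}$$

Assume $z\ne\bar z$. Put $w=z+t(\bar z-z)$ with $t=\min\{\frac12,\ r_0/|\bar z-z|\}$. Then $S(w)\preceq4I$, and the matrix part of $w$ has Frobenius norm at most $\kappa$. By (2.2),

$$\begin{aligned}\langle G(w)-\bar G,w-\bar z\rangle={}&\tau\langle G(w)-G(z'),w-z'\rangle+(1-\tau)\langle G(w)-G(0),w\rangle\\&-\tau(1-\tau)\langle G(z')-G(0),z'\rangle\ \ge\ -C\kappa^2.\end{aligned}$$

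As $w-\bar z=(1-t)(z-\bar z)$, this and (3.12) give $\langle G(w)-G(z),\bar z-z\rangle\le C\kappa^2$. By (2.3), the left side is at least $\frac t8|\bar z-z|^2-C\kappa^2$. Hence $t|\bar z-z|^2\le C\kappa^2$.

If $t<\frac12$, then $t|\bar z-z|^2>2r_0^2$, which contradicts $\kappa/r_0\to0$. So $t=\frac12$ and $|\bar z-z|\le C\kappa$. Divide by $\tau\ge\frac12$.

(c) The norm bound follows from (3.8). Since $M$ and $D$ commute, $\langle A(z)-S(z),D\rangle=2\langle S(z),D^2\rangle$. Also $V^2\preceq1.01D^2$. Thus (2.1) and (3.8) give

$$\langle g(z)-g(0),h\rangle+\langle A(z)-S(0),D\rangle\ge\langle1.495\,S(z)-0.505\,S(0),\,D^2\rangle\ge\tfrac14\|D\|_2^2.$$

By the second equation of (2.9),

$$-\langle A(z)-S(0),D+sU\rangle\ge\omega\|D+sU\|_{4/3}^2-3\|D\|_2\|D+sU\|_2\ge\tfrac\omega2\|D+sU\|_{4/3}^2-\tfrac18\|D\|_2^2.$$

Adding these and using (3.10), we obtain $\gamma\ge\mathcal E/8-5\beta^2$. If $\max\{\mathcal E,\gamma\}\ge\kappa^2/2$, it follows that $\gamma\ge\kappa^2/20$. Divide by $s\le2\kappa$. ∎

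### 3.2.6. Proof of Lemma 6

*Estimating $G$.* Let $\tilde z$ be within $C\kappa$ of a short solution. For any $z$ within $C\kappa$ of $\tilde z$, write $G(z)$ as an expectation under the Gaussian of $\tilde z$, weighted by the ratio of the two densities. This ratio has bounded fourth moment, so the integrand has variance at most $N^C$.

Regularity and Lemma 3(d) make the bias due to inexact evaluation smaller than any fixed negative power of $N$. Medians of means then estimate $G(z)$ to any such accuracy from $N^C\log(1/\delta')$ samples. The samples do not depend on $z$. One batch can therefore hold independent sets of samples for $N^C$ later estimates at adaptively chosen points. The matrices $A$, $S(0)$ and $J$ are estimated in the same way.

*Solving (2.9) from a guess.* Let the guess be within $C\kappa$ of $z_i$. Average (2.3) and (2.2) with weights $8/N$ and $1-8/N$, and use $\|D\|_{4/3}^2\le\sqrt k\,\|D\|_2^2$. This shows that, for an absolute constant $C_1$,

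$$\mathcal G(z)=G(z)+(0,\ C_1D-S(0))$$

is $1/N$-strongly monotone on the ball of radius $r_0$ about $z_i$. It is also $N^C$-Lipschitz there. The remainder

$$\mathcal L(z)=\mathcal F_s(z)-\mathcal G(z)=\big(Wh+R(h-h_0),\ \omega j(D+sU)-C_1D\big)$$

is explicit, continuous, and monotone by (3.3). Its resolvent is therefore nonexpansive. For a suitable $\tau=N^{-C}$, the iteration

$$z\leftarrow(I+\tau\mathcal L)^{-1}(z-\tau\mathcal G(z))$$

reduces the distance to $z_i$ by a factor $1-N^{-C}$.

The vector part of the resolvent is a linear system, which we solve exactly. After an eigendecomposition, the matrix part is an explicit strongly convex problem in $k$ variables. With all errors below a suitable negative power of $N$, the iterates stay in the ball and come within any prescribed distance $N^{-b}$ of $z_i$ in polynomially many steps.

The last linear solve shows that the residual in the first equation of (2.9) is then at most $N^{C-b}$. Subtracting the equation for $z_i$ and pairing with $h-h_i$ gives the same bound for $\|h-h_i\|_R$. Hence the size of $z_i$ is also computed accurately.

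*The search.* By Lemma 5(a,b), every guess with $i\le i^*$ is within $C\kappa$ of $z_i$. The search therefore stops after $O(\ell)$ batches at some $i\le i^*$, and the exact solution $z_i$ has size at least $\kappa^2/2$. Let $z$ be its computed approximation, with $b$ a large constant.

*The first two bounds.* In (2.10) we have $\tilde Bd=h$ and $\|d\|_x\le\|h\|_R+6\beta\le2\kappa$. Substitution gives

$$r^+=\nabla\varphi(x+d)-\nabla\varphi(x)-Hd,\qquad g^+=M\big(g(z)+Wh+R(h-h_0)\big),\qquad A^+=A(z).$$

By (B2), $x^+\in P^\circ$ and $\|r^+\|^*_{x^+}\le5\kappa^2\le\beta$. The residual bound gives $\|g^+\|\le N^{-50}$.

*The third bound.* Put $Z=\hat A-I$ and $Y=A^+-\hat A$. Since $\|\theta A\|_2\le2\beta$, Lemma 5(c) gives

$$\langle Y,U\rangle\le-\kappa/50,\qquad\|Y\|_4\le\lambda:=2\sqrt\omega\,\kappa.$$

Note that $q\lambda\to0$ as $N\to\infty$. If $\|Z\|\le\frac1{100}$, then $\|Z+Y\|_q\le k^{1/q}/100+\lambda\le\frac18$.

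Otherwise $a:=\|Z\|_{2q-4}\ge\frac1{100}$. Expand $\operatorname{tr}(Z+Y)^q$. In a product containing at least two factors $Y$, apply Hölder's inequality with exponent $4$ to two of them, and with exponent $2q-4$ to the other $q-2$ factors. These products contribute at most

$$\sum_{i\ge2}\binom qi\lambda^ia^{q-i}\le q^2\lambda^2a^{q-2}\le100\,q^2\lambda^2\,k^{1/(2q-4)}\|Z^{q-1}\|_2\le300\,q^2\lambda^2\|Z^{q-1}\|_2.$$

Consequently, by the choice of $\kappa$,

$$\operatorname{tr}(Z+Y)^q-\operatorname{tr}Z^q\le q\,\|Z^{q-1}\|_2\Big(-\frac\kappa{50}+1200\,q\omega\kappa^2\Big)\le0.$$

Thus $\|A^+-I\|_q\le\|Z\|_q\le\|A-I\|_q+N^{-2}$. ∎

### 3.2.7. Proof of Lemma 7

(a) The open unit ball of $\|\cdot\|_{x_0}$ about $x_0$ lies in $P$, so $\|c\|^*_{x_0}\le L$. This gives (2.4).

Write $\Theta=\Theta_1+\Theta_2$, where $\Theta_2$ comes from the added term. On the unit ball, $\|\Theta_1\|\le1/N$. Monotonicity of $\Theta_1$ between $y$ and a unit vector in the direction of $\Theta_1(y)$ gives

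$$\langle\Theta_1(y),y\rangle\ge\|\Theta_1(y)\|-(1+\|y\|)/N.$$

Also $\|\Theta_2\|\le1$ and $\langle\Theta_2(y),y\rangle\ge\|y\|-1$. Hence $\langle\Theta(y),y\rangle\ge\frac12(\|y\|+\|\Theta(y)\|)-3$, which implies (2.5).

(b) The residual in Step 3 starts with norm at most $\beta$. By (B1), changing $\mu$ raises it to at most $2\beta$. The symmetric part of the Newton matrix dominates $H$, so the step has $\|d\|_x\le2\beta$. By (B2) the new residual again has norm at most $\beta$.

At the end of Step 3, $N^{44}\le\mu\le2N^{44}$, and (2.8) gives $\|Bx\|^2\le4N\mu/K$. With $X=Bx+Ey$, Lemma 3(a) yields

$$\|\Phi(y)-y\|=(K\mu)^{-1/2}\|T(X)-KX\|\le CN^{-4}\big(\sqrt N+\|y\|\big).$$

Thus $\|\Phi(\xi)-\xi\|_{L^2}\le N^{-3}$. Bessel's inequality gives $\|g\|\le N^{-3}$ and $\|A-I\|_2\le N^{-3}$. The remaining conditions for regularity are immediate.

(c) Put $u=Bx$ and $X=u+E\xi$. The affine map

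$$(y,v)\mapsto\big(E^{-1}(y-u),\ \mu^{-1}E^T(v-p)-\hat WE^{-1}(y-u)\big)$$

divides every pairing $\langle v_1-v_2,y_1-y_2\rangle$ by $\mu$. It sends the graph of $T$ to that of $\Phi-\hat W$, which satisfies the assumptions of Lemma 2. It sends the graph of $\Theta$ to that of the map $\Theta'$ belonging to the proposed frame.

Let $(y_o,v_o)$ be the image of $(0,0)$. By (2.8), $\langle v_o,y_o\rangle=\langle p,u\rangle/\mu\le8N^2$. Since $\sigma\ge0$, Lemma 2 applies with the constant $e=N^2/\mu\le2N^3$. It gives $\|y_o\|+\|v_o\|\le N^4$.

Now let $(y',v')$ be the image of a pair $(y,\Theta(y))$, and put $\varrho=\|y'\|+\|v'\|$. Then

$$\sigma_0(y)/\mu=\langle v'-v_o,y'-y_o\rangle+N^2/\mu\le\langle v',y'\rangle+N^4\varrho+3N^3.$$

By Lemma 3(c), we may take $e=N^{-9}\sigma(X)\sigma_0(y)/\mu$ in Lemma 2. Lemma 4 gives $\mathbb E\sigma(X)\le2N^2$, and the bound on $\chi$ in its proof gives $\|\sigma(X)\|_{L^2}\le N^{38}$. So $\bar e=2N^{-7}\sigma_0(y)/\mu$ is admissible, and

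$$\varrho\le\ell\big((1+4N^{-7})\langle v',y'\rangle+4N+4N^{-3}\varrho\big).$$

Absorbing the last term gives $\varrho\le2\ell(1+4N^{-7})(\langle v',y'\rangle+4N)$. Hence $\varrho\le N(\langle v',y'\rangle+N^2)$, which is (2.5) for $\Theta'$. Condition (2.4) is the first condition of (2.7). ∎
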